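\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Projection of noisy data onto the cone of convex sequences: cycling of the semi-smooth Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira and N\'emeth proved that a semi-smooth Newton method finds the projection onto a nearly orthogonal simplicial cone from any starting point. It is shown that on the cone of convex regression this conclusion fails even for typical data. Let a $C^2$ function with positive second derivative be observed at $m+2$ equally spaced points, with independent Gaussian errors of fixed positive variance. Then, from every starting point chosen independently of the errors, the method cycles except with probability at most $C\exp(-cm^{1/5})$, where $c,C>0$ depend on the function and the variance. The exponent $1/5$ is best possible. From the origin, or from the unconstrained fit, the probability of convergence is exponentially small in $m$.
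\end{abstract}

\section{Introduction}

Regression under a shape restriction is a classical source of projection problems (see e.g. \cite{Dyk,GJW,Hil}). The least squares monotone or convex fit to a sequence is its projection onto a polyhedral cone, and this cone is simplicial once the constant or affine sequences are factored out. Ferreira and N\'emeth \cite{FN} proposed a semi-smooth Newton method for projecting onto a simplicial cone $A\R^m_+$. They proved that its iterates are always well defined and bounded, and that they converge from any starting point if $\|A^\top A-I\|<1/3$. The constant was raised to $1/2$ in \cite{BBFN}. Some hypothesis is needed, because iterations of this type can cycle on specially chosen matrices (see \cite{ABH,BG,CHR}). However, cycles are rare in experiments with random instances (see \cite{ABH,ENN}), and on the cone of monotone sequences the method always converges, by the $M$-matrix theorem of Hinterm\"uller, Ito and Kunisch \cite{HIK}. One may therefore hope that, for the cones met in regression, the hypothesis of \cite{FN} can be dropped at the price of excluding a small set of data.

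We show that this is false for the cone of convex sequences. Let the data be a bounded signal plus independent Gaussian errors of fixed positive variance, and let the starting point be independent of the errors. If it has $n$ positive coordinates, then the probability of convergence is at most $Ce^{-cn}$ (Theorem~\ref{th:any}). If the signal samples a $C^2$ function with positive second derivative on a uniform grid, then the largest probability of convergence over all such starting points is
$$
\exp\left(-m^{1/5+o(1)}\right)
$$
(Theorems~\ref{th:main} and~\ref{th:sharp}). This order is already attained by guessing the knots of the solution outright. The proof constructs a pattern of data, of bounded length, which keeps a few coordinates in a cycle of period three whatever the signs of the distant coordinates are. Noise then produces such a pattern somewhere.

The closest earlier work known to us is that of Han and Curtis \cite{HC}, who give one data vector on which the corresponding method cycles for $\ell_1$ trend filtering, a two-sided relative of convex regression. Papadopoulos and Hinterm\"uller \cite{PH} study the growth of the number of iterations under mesh refinement in obstacle problems. We know of no earlier proof that cycling is the typical behaviour on the cone of convex sequences.

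\section{Preliminaries}

Vectors of $\R^{m+2}$ are indexed by $0,\dots,m+1$ and vectors of $\R^m$ by $1,\dots,m$. Both are extended by zero to all integers, and $y(i)$ is the $i$-th coordinate of $y$. Intervals of indices consist of integers, $\one_F$ is the indicator of a set $F$, and $\|\cdot\|$ is the Euclidean norm. Denote
$$
\Delta y(i):=y(i-1)-2y(i)+y(i+1).
$$
For $y\in\R^{m+2}$ let $Dy\in\R^m$ be the restriction of $\Delta y$ to $[1,m]$. Then $D^\top Y=\Delta Y$ for $Y\in\R^m$, and $\ker D$ is the space of affine sequences. Put $A:=D^\top(DD^\top)^{-1}$. Thus $DA=I$, and $AD$ is the orthogonal projection onto $(\ker D)^\perp$. The \emph{cone of convex sequences} is the orthogonal sum
$$
\mathcal C:=\{y\in\R^{m+2}:Dy\ge0\}=\ker D\oplus K,\qquad K:=A\R^m_+,
$$
where $K$ is a simplicial cone in the $m$-dimensional space $(\ker D)^\perp$.

We use the following facts from \cite{FN}, applied in that space. The equation $(A^\top A-I)x^++x=A^\top z$ has a unique solution $u$, and the projection of $z$ onto $K$ is $Au^+$. The \emph{Newton sequence} with starting point $x_0\in\R^m$ is given by
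\begin{equation}\label{eq:newton}
\left((A^\top A-I)\diag(\sgn(x_k^+))+I\right)x_{k+1}=A^\top z,\qquad k=0,1,\dots,
\end{equation}
and the matrix in \eqref{eq:newton} is always nonsingular. Denote $P(x):=\{i:x(i)>0\}$ and $P_k:=P(x_k)$.

\begin{remark}\label{re:cycle}
The point $x_{k+1}$ is determined by $P_k$ and $z$, and it equals $u$ if $P_k=P(u)$. Hence a Newton sequence is either eventually equal to $u$, or eventually periodic and not convergent. In the second case we say that it \emph{cycles}. Then none of the points $Ax_k^+$ is the projection of $z$ onto $K$.
\end{remark}

\begin{problem}[{\bf convergence for noisy data}]\label{prob}
Let $z=g+\sigma\xi$, where $g\in\R^{m+2}$ is fixed, $\sigma>0$ and $\xi$ has independent standard normal coordinates. Given a fixed $x_0\in\R^m$, estimate the probability $\pi(x_0)$ that the Newton sequence converges.
\end{problem}

Multiplying $z$ by a positive number does not change the sets $P_k$, so in the proofs we take $\sigma=1$. By conditioning, an upper bound valid for all fixed starting points also holds for random ones that are independent of $\xi$.

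The \emph{maximal function} of $w\in\R^{m+2}$ is
$$
w^*(i):=\max\Big\{\frac1{|J|}\sum_{j\in J}|w(j)|~:~J\subset[0,m+1]\text{ is an interval containing }i\Big\}.
$$

\section{Splines and the Newton iteration}

For $P\subset[1,m]$ let $S_P:=\{y\in\R^{m+2}:Dy=0\text{ outside }P\}$ be the space of piecewise linear sequences with knots in $P$. Let $\Pi_P$ be the orthogonal projection onto $S_P$, and define the linear maps
$$
R_Pz:=A^\top(z-\Pi_Pz),\qquad X_Pz:=D\Pi_Pz+R_Pz.
$$
The first lemma identifies a Newton step with a least squares spline fit.

\begin{lemma}\label{le:step}
The vector $R_Pz$ vanishes on $P$ and $\Delta R_Pz=z-\Pi_Pz$. The Newton sequence satisfies $x_{k+1}=X_{P_k}z$. Moreover,
\begin{equation}\label{eq:rules}
X_Py=Dy\ \text{ if }y\in S_P,\qquad X_P\Delta Y=Y\ \text{ if }Y\in\R^m\text{ vanishes on }P.
\end{equation}
\end{lemma}
\begin{proof}
The space $S_P$ contains $\ker D$ and the columns of $A$ indexed by $P$, which gives the first sentence. Hence, for $x=X_Pz$,
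$$
\left((A^\top A-I)\diag(\one_P)+I\right)x=A^\top AD\Pi_Pz+R_Pz=A^\top z.
$$
The first rule in \eqref{eq:rules} is clear. If $Y$ vanishes on $P$, then $D^\top Y\perp S_P$, so $X_PD^\top Y=A^\top D^\top Y=Y$.
\end{proof}

Write $P\cup\{0,m+1\}=\{p_0<\dots<p_{n+1}\}$ and call these points the \emph{knots}. Put $p_{-1}=-1$, $p_{n+2}=m+2$ and $h_l=p_{l+1}-p_l$. Let $\varphi_l\in S_P$ be equal to $1$ at $p_l$ and to $0$ at the other knots. Direct summation shows that the Gram matrix $\Gamma$ of this basis is tridiagonal, with
\begin{equation}\label{eq:gram}
\Gamma_{ll}=\frac{2h_{l-1}^2+1}{6h_{l-1}}+\frac{2h_l^2+1}{6h_l}\ge\frac{p_{l+1}-p_{l-1}}3,\qquad
\Gamma_{l,l+1}=\frac{h_l^2-1}{6h_l}.
\end{equation}
In each row, the sum of the off-diagonal entries is at most half the diagonal entry.

The following lemma limits the influence of distant data, uniformly in the knots. Its first assertion is a discrete version of an inequality of Ciesielski \cite{Cie} (see also \cite{PS}).

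\begin{lemma}\label{le:max}
For all $P$ and $w$ we have $|\Pi_Pw|\le84w^*$ and $|\Delta R_Pw|\le85w^*$. If an interval $J\subset[1,m]$ contains two points of $P$ and $w^*\le M$ on $J$, then $|X_Pw|\le85M|J|^2$ at all points of $J$ other than its endpoints.
\end{lemma}
\begin{proof}
Write $\Gamma=\diag(\Gamma_{ll})(I+Q)$ and let $T=\sum_{s\ge0}Q^s$. The matrix $Q$ is nonnegative and tridiagonal, with row sums at most $1/2$. Thus $T_{jl}\le2^{1-|j-l|}$. The symmetry of $\Gamma$ gives $T_{lk}/\Gamma_{kk}=T_{kl}/\Gamma_{ll}$. If $l$ lies weakly between $j$ and $k$, then every nearest-neighbour walk from $j$ to $k$ visits $l$, so $T_{jk}\le T_{jl}T_{lk}$. Therefore
$$
|(\Gamma^{-1})_{jk}|\le\frac{T_{jk}}{\Gamma_{kk}}\le\frac{T_{jl}T_{kl}}{\Gamma_{ll}}\le\frac{4\cdot2^{-|j-k|}}{\Gamma_{ll}}.
$$
Choose such an $l$ with $\Gamma_{ll}$ largest. By \eqref{eq:gram}, the supports of $\varphi_j$ and $\varphi_k$ lie in an interval with at most $3(|j-k|+1)\Gamma_{ll}$ points. If $\varphi_j(i)>0$, it follows that
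$$
|\Pi_Pw(p_j)|\le\sum_k|(\Gamma^{-1})_{jk}|\,|\lng\varphi_k,w\rng|\le12w^*(i)\sum_{s\in\mathbb Z}(|s|+1)2^{-|s|}=84w^*(i).
$$
Since $\Pi_Pw(i)$ is a convex combination of these values, the first inequality holds. The second follows from Lemma~\ref{le:step}.

The vector $R_Pw$ has two zeros in $J$, so it has a nonnegative and a nonpositive increment there. Hence all its increments in $J$ are at most $85M|J|$ in absolute value, and $|R_Pw|\le85M|J|^2$ on $J$. At a point of $P\cap J$ other than an endpoint of $J$, we have $|X_Pw|=|D\Pi_Pw|\le4\cdot84M$.
\end{proof}

We now construct a cycle in a continuous model of the iteration. For an integer $\nu>3$ consider the nodes and heights
$$
(t_1,\dots,t_7)=(-\nu,-3,-2,-1,0,1,\nu),\qquad(\eta_1,\dots,\eta_7)=(20\nu,7,-6,1,0,-4,20\nu),
$$
and the sets
\begin{gather*}
E_0=\{1,\dots,7\},\qquad E_1=\{1,2,4,6,7\},\\
E_2=\{1,2,5,6,7\},\qquad E_3=\{1,5,7\},\qquad E_4=\{1,2,4,7\},
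\end{gather*}
with $E_{k+3}=E_k$ for $k\ge2$. Let $s_k$ be the natural cubic spline through the points $(t_j,\eta_j)$, $j\in E_k$, continued affinely beyond $\pm\nu$. Define
$$
\chi_k(j):=\begin{cases}s_k'''(t_j+)-s_k'''(t_j-)&\text{if }j\in E_k,\\ \eta_j-s_k(t_j)&\text{if }j\notin E_k.\end{cases}
$$

\begin{lemma}\label{le:model}
If $\nu$ is large enough, then for every $k$ we have $\chi_k>0$ on $E_{k+1}$ and $\chi_k<0$ on $E_0\setminus E_{k+1}$.
\end{lemma}
\begin{proof}
Let $\mu_l$ be the values of the piecewise linear function $s_k''$ at the successive knots of $s_k$. Let $h_l$ be the distances and $d_l$ the slopes of the chords between successive knots. The values $\mu_l$ vanish at $\pm\nu$, and at the other knots, which we call inner, they satisfy the usual equations
\begin{equation}\label{eq:moment}
h_{l-1}\mu_{l-1}+2(h_{l-1}+h_l)\mu_l+h_l\mu_{l+1}=6(d_l-d_{l-1}).
\end{equation}

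Let $k\in\{0,1,2,4\}$ and $\nu\to\infty$. The first and last slopes tend to $-20$ and $20$, and the $\mu_l$ are bounded by diagonal dominance. By \eqref{eq:moment}, the values $\mu_-$ and $\mu_+$ at the first and last inner knots are $O(1/\nu)$. Hence the $\mu_l$ tend to the corresponding values for the natural spline through the inner knots alone. If $a_-$ and $a_+$ are the end derivatives of the latter spline, then \eqref{eq:moment} also gives
\begin{equation}\label{eq:ends}
\nu\mu_-\to3(20+a_-),\qquad\nu\mu_+\to3(20-a_+).
\end{equation}
The limits are as follows, and can be checked by substitution.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
k&\mu_l\text{ at the inner knots}&a_-&a_+&\chi_k(2),\dots,\chi_k(6)\\\hline
0&0,\ \frac{141}4,\ -21,\ \frac34,\ 0&-\frac{151}8&-\frac{31}8&\frac{141}4,\ -\frac{183}2,\ 78,\ -\frac{45}2,\ \frac34\\
1&0,\ \frac38,\ 0&-\frac{25}8&-\frac{19}8&\frac3{16},\ -\frac{317}{32},\ -\frac38,\ \frac{51}{32},\ \frac3{16}\\
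2&0,\ -\frac54,\ 0&-\frac{41}{24}&-\frac{101}{24}&-\frac5{12},\ -\frac{101}9,\ -\frac{73}{36},\ \frac53,\ -\frac54\\
4&0,\ 0&-3&-3&0,\ -10,\ 0,\ 2,\ 1
\end{array}
$$
Since $|a_\pm|<20$, the numbers $\mu_\pm$ are positive for large $\nu$, and so are $\chi_k(1)$ and $\chi_k(7)$. For $k=4$ the limits in \eqref{eq:ends} are $51$ and $69$. Thus $\nu\chi_4(2)\to9$ and $\nu\chi_4(4)\to-9$, which settles the two zero limits of $\chi_4$.

Finally, $s_3$ is even, $s_3(0)=0$ and $0\le s_3''\le s_3''(0)=60/\nu$. Hence $\chi_3(1)=\chi_3(7)=60/\nu^2$ and $\chi_3(5)=-120/\nu^2$, while $\chi_3(j)\to\eta_j$ for $j=2,3,4,6$. All signs are as stated.
\end{proof}

Fix such a $\nu$ from now on. For an interval $J$, let $\hat J$ be $J$ enlarged by two points on each side. A \emph{site of scale $N$}, where $N$ is a positive integer, consists of an interval $J$ with $\hat J\subset[1,m]$ and a set of integers $B=\{b_1,\dots,b_7\}$ such that, for some integer $o$,
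$$
[o-N^2,o+N^2]\subset J,\qquad|b_j-o-Nt_j|\le\sqrt N,\quad j=1,\dots,7.
$$
To a site we attach the sets $B_k:=\{b_j:j\in E_k\}$ and the vector $Y:=\sum_j\eta_j\one_{\{b_j\}}$. We only consider $N$ so large that the $b_j$ must be increasing, at least two apart, and at distance at least $N^2/2$ from the complement of $J$. The cycle of Lemma~\ref{le:model} survives at a site, whatever the knots outside $J$ are.

\begin{lemma}\label{le:site}
There are $N_0$ and $\varepsilon>0$ such that, for every site of scale $N\ge N_0$, every $k$ and every $P$ with $P\cap J=B_k$,
$$
X_P\Delta Y\ge\varepsilon N^{-3}\ \text{ on }B_{k+1},\qquad X_P\Delta Y\le-\varepsilon N^{-3}\ \text{ on }B\setminus B_{k+1}.
$$
\end{lemma}
\begin{proof}
All estimates below are for $N\to\infty$, uniformly in $m$, the site and $P$. Let $y=\Pi_P\Delta Y$. Its values at the knots solve
\begin{equation}\label{eq:normal}
\sum_j\Gamma_{lj}\,y(p_j)=\frac{Y(p_{l+1})-Y(p_l)}{h_l}-\frac{Y(p_l)-Y(p_{l-1})}{h_{l-1}}.
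\end{equation}
After division by $\Gamma_{ll}$, the right side is $O(N^{-2})$ at the knots strictly between $b_1$ and $b_7$, and $O(N^{-3})$ at all the others. Diagonal dominance gives $\|y\|_\infty=O(N^{-2})$.

Let $a$ be the maximum of $|y|$ over the knots $p_l\le b_1$. In the row of $b_1$ we have $\Gamma_{l,l+1}/\Gamma_{ll}=O(1/N)$. So the equation at a knot where the maximum is attained gives $a\le a/2+O(N^{-3})$, that is, $a=O(N^{-3})$. The same holds for the knots $p_l\ge b_7$.

By \eqref{eq:gram}, the remaining equations \eqref{eq:normal}, multiplied by $6N$ and written for the unknowns $N^2y(p_l)$, tend to the nonsingular system \eqref{eq:moment}. Therefore, for $j\in E_k$,
$$
N^2y(b_j)\to s_k''(t_j),\qquad N^3X_P\Delta Y(b_j)=N^3Dy(b_j)\to\chi_k(j).
$$
The vector $H=Y-R_P\Delta Y$ equals $Y$ on $P$ and satisfies $\Delta H=y$. Between consecutive points of $B_k$ it is thus the cubic polynomial with second derivative $y$ and with the end values of $Y$. Hence $X_P\Delta Y(b_j)=\eta_j-H(b_j)\to\chi_k(j)$ for $j\notin E_k$. Lemma~\ref{le:model} completes the proof.
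\end{proof}

\section{Cycling of the semi-smooth Newton method}

We first add to $\Delta Y$ a term which prevents the other points of $J$ from becoming knots.

\begin{lemma}\label{le:trap}
Consider a site of scale $N\ge N_0$ and let $M\ge1$. There are $\rho,\lambda_0>0$, depending only on $N$, $|J|$ and $M$, with the following property. Suppose that
$$
z=\Delta(\rho Y-W)+w,
$$
where $W\ge\lambda_0$ on $J\setminus B$, $W=0$ elsewhere, and $w^*\le M$ on $\hat J$. If $P_k\cap J=B$ for some $k$, then the Newton sequence cycles.
\end{lemma}
\begin{proof}
If $P\cap J=B_j$, then $W$ vanishes on $P$, and \eqref{eq:rules} gives
$$
X_Pz=\rho X_P\Delta Y-W+X_Pw.
$$
Lemma~\ref{le:max} bounds $X_P\Delta Y$ and $X_Pw$ on $J$ in terms of $|J|$ and $M$. Choose $\rho$ with $\rho\varepsilon N^{-3}>85M|\hat J|^2$, and then $\lambda_0$ so large that $X_Pz<0$ on $J\setminus B$. By Lemma~\ref{le:site}, $P(X_Pz)\cap J=B_{j+1}$. By induction $P_{k+j}\cap J=B_j$ for all $j\ge0$, and these sets are not eventually constant.
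\end{proof}

It remains to steer the sequence into this cycle. A single pattern does so for every iterate with a long enough run of positive coordinates. Denote $\ell_0:=N_0^2+2$.

\begin{proposition}\label{pr:run}
For every $M\ge1$ there is a sequence $Z$, supported in $[-N_0^2,N_0^2]$, with the following property. If $[o-\ell_0,o+\ell_0]\subset P_k$ for some $o$ and $k$, and $(z-\Delta Z(\cdot-o))^*\le M$ on this interval, then the Newton sequence cycles.
\end{proposition}
\begin{proof}
Take the site $J=[o-N_0^2,o+N_0^2]$, $b_j=o+N_0t_j$. For consecutive points $a<b$ of $B\cup\{\min J-1,\max J+1\}$ define
$$
\phi(i)=(i-a+1)(i-a)(b-i)(b+1-i)\quad\text{for }i\in[a,b],
$$
and $\phi=0$ elsewhere. Then $\Delta^2\phi$ equals $24$ strictly between $a$ and $b$, equals $-2(b-a-1)(b-a+6)<0$ at $a$ and $b$, is positive at $a-1$ and $b+1$, and vanishes elsewhere. Let $W_0$ be the sum of these sequences. It is positive on $J\setminus B$ and zero elsewhere, and
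$$
\Delta^2W_0>0\ \text{ on }J\setminus B,\qquad\Delta^2W_0<0\ \text{ on }B.
$$
Define $Z(\cdot-o)=\rho Y-\lambda W_0$, with $\rho$ and $\lambda\ge\lambda_0$ as in Lemma~\ref{le:trap}, and put $w=z-\Delta Z(\cdot-o)$.

If $i-1,i,i+1\in P_k$, then $\one_{\{i\}}\in S_{P_k}$, so $\Pi_{P_k}z(i)=z(i)$. As $\hat J\subset P_k$, we obtain
$$
x_{k+1}=\Delta z=\rho\Delta^2Y-\lambda\Delta^2W_0+\Delta w\quad\text{on }J,
$$
where $|\Delta w|\le4M$. For $\lambda$ large in terms of $M$, this gives $P_{k+1}\cap J=B$, and Lemma~\ref{le:trap} applies.
\end{proof}

For irregular starting points we need a way of removing the existing knots from $J$.

\begin{lemma}\label{le:release}
Let $p<p'$ belong to $P$, let $J=[p+1,p'-1]$, and suppose that $F:=J\cap P$ is nonempty. There is $H\in\R^m$ with $\delta\le H\le1/\delta$ on $J$, where $\delta>0$ depends only on $|J|$, such that $V:=H\one_F$ satisfies
$$
X_P\Delta V=1\ \text{ on }F,\qquad X_P\Delta V=-H\ \text{ on }J\setminus F.
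$$
\end{lemma}
\begin{proof}
Since $DD^\top$ is positive definite, there is $H$ with $H=0$ on $P\setminus F$ and $DD^\top H=\one_F$ outside $P\setminus F$. Then $y:=\Delta H\in S_P$ and $H-V$ vanishes on $P$. By \eqref{eq:rules}, $X_P\Delta V=DD^\top H-(H-V)$, which gives the two identities.

To bound $H$, note that $H(p)=0$ and
$$
0=\lng H\one_{[1,p]},Dy\rng=\sum_{i<p}y(i)^2+H(p-1)y(p)=\sum_{i\le p}y(i)^2-H(p+1)y(p).
$$
Hence $y(p)=\theta H(p+1)$ for some $0\le\theta\le1$. Similarly $y(p')=\theta'H(p'-1)$ with $0\le\theta'\le1$. Let $T$ be the second difference matrix on $J$ with zero boundary values. The restriction of $H$ to $J$ is then the solution $h$ of the positive definite system
$$
\left(T^2+\diag(\theta\one_{\{p+1\}}+\theta'\one_{\{p'-1\}})\right)h=\one_F.
$$
This solution is continuous in $(\theta,\theta')$, and there are finitely many sets $F\subset J$. By compactness, it suffices to prove that $h>0$ for all $0\le\theta,\theta'\le1$.

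Put $h(p)=h(p')=0$, and define $\tilde y=Th$ on $J$, $\tilde y(p)=\theta h(p+1)$ and $\tilde y(p')=\theta'h(p'-1)$. The system says that $\Delta\tilde y=\one_F$ on $J$, so $\tilde y$ is convex on $[p,p']$. If $\tilde y\ge0$ on $J$, then $h\le0$, which contradicts $\lng\one_F,h\rng>0$. Thus $\{i\in J:\tilde y(i)<0\}$ is a nonempty interval $[r,s]$. If $r>p+1$, then convexity gives $\tilde y(p)>0$. In that case $h(p+1)>0$, and $h$ increases strictly on $[p,r]$. The same argument applies at the right end. Consequently $h>0$ on $J\setminus[r,s]$. On $[r-1,s+1]$ the sequence $h$ is strictly concave with nonnegative end values, so it is positive on $[r,s]$ too.
\end{proof}

We can now place a pattern of bounded size near any positive coordinate of any starting point, away from the ends of the grid.

\begin{proposition}\label{pr:any}
For every $M\ge1$ there are $\ell$ and $R$, depending only on $M$, with the following property. Let $x_0\in\R^m$ and $p\in P_0$, with $I_p:=[p-\ell,p+\ell]\subset[1,m]$. Then there is a vector $v$, supported in $I_p$ and with $\|v\|_\infty\le R$, such that the Newton sequence cycles for every $z$ satisfying $(z-v)^*\le M$ on $I_p$.
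\end{proposition}
\begin{proof}
Let $Z$ be given by Proposition~\ref{pr:run} for the constant $M':=3001M+1$. Choose integers
$$
L\ge\max\{\ell_0,\|Z\|_\infty,\|\Delta Z\|_1\},\qquad N\ge\max\{N_0,\ell_0^2,4L\},\qquad\ell=2N^2+8L+2.
$$
In each of the following cases $w$ denotes $z-v$.

\emph{Case 1: $I_p\cap P_0$ contains an interval $[o-\ell_0,o+\ell_0]$.} Take $v=\Delta Z(\cdot-o)$ and apply Proposition~\ref{pr:run}.

\emph{Case 2: there is $q\in P_0\cap[p,p+\ell-4L]$ with $P_0\cap[q+1,q+4L]=\emptyset$.} Let $\psi$ be the $C^1$ function on $\R$ which vanishes for $t\le0$ and $t\ge4L$, with $\psi''=-1$ for $L<t<3L$ and $\psi''=1$ for $0<t<L$ and $3L<t<4L$. Then $\psi\ge L^2/2$ on $[L,3L]$. Define
$$
U_+(i)=3000M\psi(i-q)+Z(i-q-2L),\qquad U_-(i)=U_+(i+4L).
$$
Let $U=U_+$ if $P_0$ meets $[q-4L,q-1]$, and $U=U_++U_-$ otherwise. Take $v=\Delta U$. Since $U$ vanishes on $P_0$, we have $x_1=U+r$ outside $P_0$, where $r=R_{P_0}w$. Moreover, $r(q)=0$, and $|\Delta r|\le85M$ on $I_p$ by Lemma~\ref{le:max}.

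If $P_0$ meets $[q-4L,q-1]$, then $r$ has a nonnegative increment in $[q-4L,q]$, so $r(q+1)\ge-340ML$. Otherwise we use $r(q+1)+r(q-1)\ge-85M$. Either way, there is a sign $\pm$ such that $U_\pm$ is a summand of $U$ and $r(q\pm1)\ge-340ML$. For $L\le t\le3L$ it follows that
$$
x_1(q\pm t)\ge1500ML^2-\|Z\|_\infty-340MLt-\tfrac{85}2Mt^2>0.
$$
Thus $P_1$ contains $[o-\ell_0,o+\ell_0]$, where $o=q\pm2L$. The vector $z-\Delta Z(\cdot-o)$ is the sum of $w$, of a vector bounded by $3000M$, and possibly of a translate of $\Delta Z$ supported at distance at least $2L$ from this interval. Its maximal function on the interval is therefore at most $M'$, and Proposition~\ref{pr:run} applies with $k=1$.

\emph{Case 3: neither of the above.} Let $o=p+N^2+1$, let $p'$ be the first point of $P_0$ after $o+N^2$, and put $J=[p+1,p'-1]$. As Case 2 fails, $p'$ exists, $\hat J\subset I_p$, and $F=J\cap P_0$ is nonempty. As Case 1 fails, we can choose $b_j\notin P_0$ within distance $\ell_0$ of $o+Nt_j$. This defines a site of scale $N$ with $B\cap P_0=\emptyset$. With $\rho$ from Lemma~\ref{le:trap} and $H,V$ from Lemma~\ref{le:release}, take
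$$
v=\Delta(\rho Y-W),\qquad W=\lambda V+\lambda'\one_{J\setminus(B\cup F)}.
$$
By \eqref{eq:rules} and Lemma~\ref{le:release},
$$
x_1-X_{P_0}w=\begin{cases}-\lambda&\text{on }F,\\ \rho Y+\lambda H&\text{on }B,\\ \lambda H-\lambda'&\text{on }J\setminus(B\cup F),\end{cases}
$$
and $|X_{P_0}w|\le85M|\hat J|^2$ on $J$. Choosing first $\lambda$ and then $\lambda'$ large, we obtain $P_1\cap J=B$ and $W\ge\lambda_0$ on $J\setminus B$. Hence Lemma~\ref{le:trap} applies. Since $|J|\le\ell$, the numbers $\rho$, $\lambda$, $\lambda'$ and $\|v\|_\infty$ can be bounded in terms of $M$ alone.
\end{proof}

The next lemma shows that noise is very likely to produce one of many prescribed patterns.

\begin{lemma}\label{le:prob}
Let $z=g+\xi$ with $\|g\|_\infty\le\gamma$, and put $M=\gamma+3$. Suppose that for each of $n$ distinct integers $p$ we are given a fixed vector $v_p$, supported in $I_p=[p-\ell,p+\ell]\subset[1,m]$, with $\|v_p\|_\infty\le R$. Then, with probability at least $1-Ce^{-cn}$, some $p$ satisfies $(z-v_p)^*\le M$ on $I_p$. Here $c,C>0$ depend only on $\gamma$, $\ell$ and $R$.
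\end{lemma}
\begin{proof}
Call an interval in $[0,m+1]$ \emph{heavy} if the mean of $|z|$ over it exceeds $M$. Since $\E e^{|z(i)|-M}\le2e^{-5/2}<1/5$, an interval with $h$ points is heavy with probability at most $5^{-h}$. It suffices to find $p$ such that $|z-v_p|\le1$ on $I_p$ and no heavy interval is adjacent to $I_p$, that is, ends at $p-\ell-1$ or begins at $p+\ell+1$.

The first condition has probability at least $2\eta$, where $\eta>0$ depends only on $\gamma$, $\ell$ and $R$. Let $\Lambda=\lceil16/\eta\rceil$, and keep $n'\ge n/(2\ell+2\Lambda+1)$ of the points $p$, at mutual distances greater than $2\ell+2\Lambda$. Call a kept point \emph{good} if the first condition holds and no heavy interval with at most $\Lambda$ points is adjacent to $I_p$. These events are independent, and each has probability at least $2\eta(1-2\sum_{h\ge1}5^{-h})=\eta$. By Chernoff's inequality there are at least $\eta n'/2$ good points, except with probability at most $e^{-\eta n'/8}$.

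Suppose that there are this many good points and that each has an adjacent heavy interval. At least $\eta n'/4$ of them have one on the same side, say the right. Going from left to right, select one such interval at a time, skipping those which begin in an interval already selected. A selected interval has $h>\Lambda$ points, so it contains at most $2h/\Lambda$ of the points $p+\ell+1$. We obtain disjoint heavy intervals with at least $\Lambda\eta n'/8\ge2n'$ points in total. Such a family is specified by a length $h_p\ge0$ for each kept point. By independence, the probability that one exists is at most
$$
\sum_{\sum h_p\ge2n'}5^{-\sum h_p}\le2^{-2n'}\Big(\sum_{h\ge0}(2/5)^h\Big)^{n'}=(5/12)^{n'}.
$$
The total exceptional probability is at most $e^{-\eta n'/8}+2(5/12)^{n'}$.
\end{proof}

Our first answer to Problem~\ref{prob} holds for every bounded signal.

\begin{theorem}\label{th:any}
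In Problem~\ref{prob}, let $\|g\|_\infty\le\gamma\sigma$. There are $c,C>0$, depending only on $\gamma$, such that the following statements hold.
\begin{enumerate}
\item[(i)] If $x_0$ is fixed and has $n$ positive coordinates, then $\pi(x_0)\le Ce^{-cn}$.
\item[(ii)] For each $n\ge1$, with probability at least $1-Cme^{-cn}$, every Newton sequence which has a term with $n$ consecutive positive coordinates cycles. Here the starting point may depend on $z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M=\gamma+3$. Proposition~\ref{pr:any} provides a vector $v_p$ for all but at most $2\ell$ points $p\in P_0$, and Lemma~\ref{le:prob} gives (i).

For (ii), fix an interval of $n$ points in $[1,m]$. It contains at least $n-2\ell_0$ intervals $[o-\ell_0,o+\ell_0]$. The vectors $\Delta Z(\cdot-o)$ of Proposition~\ref{pr:run} do not depend on the starting point. By Lemma~\ref{le:prob}, except with probability at most $Ce^{-cn}$, every Newton sequence with a term positive on the fixed interval cycles. There are at most $m$ such intervals.
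\end{proof}

For a curved signal, a starting point with few positive coordinates does not help, because the first step creates a long run of them. This leads to the main result.

\begin{theorem}\label{th:main}
Let $f\in C^2[0,1]$ with $\min f''>0$, and take $g(i)=f(i/(m+1))$ in Problem~\ref{prob}. There are $c,C>0$, depending only on $f$ and $\sigma$, such that every fixed $x_0\in\R^m$ with $n$ positive coordinates satisfies
$$
\pi(x_0)\le C\exp\Big(-c\max\Big\{n,\frac m{(n+1)^4}\Big\}\Big)\le C\exp\Big(-\frac c{16}\,m^{1/5}\Big).
$$
From each of the starting points $0$, $A^\top z$ and $Dz$, the probability of convergence is at most $Ce^{-cm}$.
\end{theorem}
\begin{proof}
The constants $c$ and $C$ may change from line to line, and we may assume that $m$ is large. Let $\tau=m/(n+1)^4$. If $n\le m^{1/5}$, then $\tau\ge m^{1/5}/16$, which proves the second inequality. If $n\ge\tau$, the first follows from Theorem~\ref{th:any}(i). So assume that $n<\tau$. Then $n\le m^{1/5}$.

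Let $e=g-\Pi_{P_0}g$. Consider consecutive knots $a<b$ with $h=b-a\ge4$, and put $s=\lfloor h/4\rfloor$. Since $\Pi_{P_0}g$ is affine on $[a,b]$,
$$
e(i-s)-2e(i)+e(i+s)\ge cs^2/m^2,\qquad i\in[a+s,b-s].
$$
Squaring and summing gives $\sum_{i=a}^be(i)^2\ge ch^5/m^4$. The sum of $h^5$ over all $n+1$ gaps is at least $m^5/(n+1)^4$, and the gaps with $h<4$ contribute at most $3^5(n+1)$ to it. Therefore $\|e\|^2\ge c\tau$.

Let $r=R_{P_0}z$. By Lemma~\ref{le:step},
$$
\lng Dg,r\rng=\lng g,z-\Pi_{P_0}z\rng=\|e\|^2+\lng e,\xi\rng.
$$
By Gaussian tail bounds, except with probability at most $Ce^{-c\tau}$ we have $\lng Dg,r\rng\ge\|e\|^2/2$ and $\|z\|\le C\sqrt m$. Since $Dg>0$ and $\|Dg\|_1\le C/m$, in this event $\max r\ge cm\tau$.

Take the maximal interval around a maximizer of $r$ on which $r>0$, and let $h$ be its number of points. The increment of $r$ entering this interval is positive and the one leaving it is negative. Hence these increments, and all those in between, are at most $\sqrt h\,\|\Delta r\|\le\sqrt h\,\|z\|$ in absolute value. Thus
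$$
cm\tau\le\max r\le h^{3/2}\|z\|\le Ch^{3/2}\sqrt m.
$$
As $\tau\le m$, we get $h\ge c\tau$. The interval is disjoint from $P_0$, so $x_1=r>0$ on it. Theorem~\ref{th:any}(ii) now gives $\pi(x_0)\le Cme^{-c\tau}$, and the factor $m$ can be absorbed because $\tau\ge m^{1/5}/16$.

The last statement follows from the cases $n=0$ and $n=m$, in which $x_1=A^\top z$ and $x_1=Dz$, respectively.
\end{proof}

The last theorem shows that the exponent $1/5$ cannot be increased. We count the knots of the solution through Stein's identity, an idea of Meyer and Woodroofe \cite{MW}. The scale $m^{1/5}$ for this count is familiar from the asymptotic theory of convex regression (see \cite{GJW}).

\begin{theorem}\label{th:sharp}
Under the assumptions of Theorem~\ref{th:main}, there is $C>0$, depending only on $f$ and $\sigma$, such that for every large $m$ some fixed $x_0\in\R^m$ satisfies
$$
\pi(x_0)\ge\exp\left(-Cm^{1/5}(\log m)^{3/2}\right).
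$$
Consequently, $\max_{x_0}\pi(x_0)=\exp(-m^{1/5+o(1)})$ as $m\to\infty$.
\end{theorem}
\begin{proof}
Let $\hat y=\Pi_{P(u)}z$ be the projection of $z$ onto $\mathcal C$, and put $e=\hat y-g$ and $S=\lng\xi,e\rng$. Since $g\in\mathcal C$, we have $\|e\|^2\le S$. The map $z\mapsto\hat y$ is Lipschitz, and $P(u)$ is constant near almost every $z$. Stein's identity \cite{St} states that $\E\lng\xi,\Phi(\xi)\rng=\E\operatorname{div}\Phi(\xi)$ for Lipschitz maps $\Phi$. Hence $\E S=\E|P(u)|+2$.

To estimate $S$, let $h=\lceil m^{4/5}\rceil$, let $P$ be the set of multiples of $h$ in $[1,m]$, and put $r=R_P\xi$ and $d_i=\min\{i,m+1-i\}$. The variable $r(i)$ is centred normal, and its standard deviation is the distance from the $i$-th column of $A$ to $S_P$. This column differs from each of the sequences $(i-\cdot)^+$ and $(\cdot-i)^+$ by an affine one, so the distance is at most $d_i^{3/2}$. Linear interpolation at the knots shows that it is also at most $h^{3/2}$.

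Fix a smooth nondecreasing function $\psi$ on the positive reals which equals $t^{3/2}$ for $t\le1$ and is constant for $t\ge2$. Define $\omega\in\R^m$ by $\omega(i)=h^{3/2}\psi(d_i/h)$. For large $m$,
$$
\min\{d_i,h\}^{3/2}\le\omega(i)\le Ch^{3/2},\qquad|\Delta\omega(i)|\le C(1+d_i)^{-1/2}.
$$
Thus $\|\Delta\omega\|^2=O(\log m)$, and $T:=\max_i|r(i)|/\omega(i)$ satisfies $\E T^2=O(\log m)$. Since $|De|\le D\hat y+Dg=De+2Dg$,
$$
S=\lng\Pi_P\xi,e\rng+\lng r,De\rng\le\left(\|\Pi_P\xi\|+T\|\Delta\omega\|\right)\sqrt S+2T\lng\omega,Dg\rng.
$$
It follows that $S\le(\|\Pi_P\xi\|+T\|\Delta\omega\|)^2+4T\lng\omega,Dg\rng$, and therefore
$$
\E S=O\left(\frac mh+(\log m)^2+\frac{h^{3/2}}m\sqrt{\log m}\right)=O\left(m^{1/5}\sqrt{\log m}\right).
$$

Let $k=\lceil2\E S\rceil$. By Markov's inequality, $|P(u)|\le k$ with probability at least $1/2$. There are at most $(m+1)^k$ subsets of $[1,m]$ with at most $k$ elements, so one of them, say $Q$, equals $P(u)$ with probability at least $\frac12(m+1)^{-k}$. By Remark~\ref{re:cycle}, the starting point $x_0=\one_Q$ gives $x_1=u$ in this event. This proves the lower bound, and Theorem~\ref{th:main} gives the last statement.
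\end{proof}

\section{Conclusions}

We have shown that the convergence theorem of Ferreira and N\'emeth cannot be extended to all simplicial cones by excluding a set of data of small probability, or by a good choice of the starting point made in advance. For convex regression on a uniform grid, with a $C^2$ signal of positive second derivative and Gaussian noise of fixed variance, the best such starting point succeeds with probability $\exp(-m^{1/5+o(1)})$. The results concern the plain iteration \eqref{eq:newton}, not its safeguarded variants such as those in \cite{CHR,HC}. They are asymptotic: the constants $c$ given by the proofs are extremely small, and we do not know at which dimension cycling becomes the usual outcome. It also remains open whether the logarithmic factor in Theorem~\ref{th:sharp} is needed, and whether the same behaviour occurs for the cones defined by differences of order three or more.

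\begin{thebibliography}{99}

\bibitem{ABH} N.~F. Armijo, Y.~Bello-Cruz and G.~Haeser. On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945, 2022.

\bibitem{BBFN} J.~G. Barrios, J.~Y. Bello Cruz, O.~P. Ferreira and S.~Z. N\'emeth. A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming. arXiv:1508.01582, 2015.

\bibitem{BG} I.~Ben Gharbia and J.~Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a $P$-matrix. \emph{Math. Program.}, 134, 2012.

\bibitem{Cie} Z.~Ciesielski. Properties of the orthonormal Franklin system, II. \emph{Studia Math.}, 27, 1966.

\bibitem{CHR} F.~E. Curtis, Z.~Han and D.~P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. \emph{Comput. Optim. Appl.}, 60, 2015.

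\bibitem{Dyk} R.~L. Dykstra. An algorithm for restricted least squares regression. \emph{J. Amer. Statist. Assoc.}, 78, 1983.

\bibitem{ENN} A.~Ek\'art, A.~B. N\'emeth and S.~Z. N\'emeth. Rapid heuristic projection on simplicial cones. arXiv:1001.1928, 2010.

\bibitem{FN} O.~P. Ferreira and S.~Z. N\'emeth. Projection onto simplicial cones by a semi-smooth Newton method. arXiv:1404.2427, 2014.

\bibitem{GJW} P.~Groeneboom, G.~Jongbloed and J.~A. Wellner. Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.}, 29, 2001.

\bibitem{HC} Z.~Han and F.~E. Curtis. Primal-dual active-set methods for isotonic regression and trend filtering. Preprint, 2015.

\bibitem{Hil} C.~Hildreth. Point estimates of ordinates of concave functions. \emph{J. Amer. Statist. Assoc.}, 49, 1954.

\bibitem{HIK} M.~Hinterm\"uller, K.~Ito and K.~Kunisch. The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.}, 13, 2002.

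\bibitem{MW} M.~Meyer and M.~Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, 28, 2000.

\bibitem{PH} I.~P.~A. Papadopoulos and M.~Hinterm\"uller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

\bibitem{PS} M.~Passenbrunner and A.~Shadrin. On almost everywhere convergence of orthogonal spline projections with arbitrary knots. \emph{J. Approx. Theory}, 180, 2014.

\bibitem{St} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.

\end{thebibliography}

\end{document}
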